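\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nearly exact and efficient tests on quantiles\\ under a density ratio model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density ratio model (DRM) lets inference on the quantiles of one population draw on samples from related populations. The empirical likelihood ratio test (ELRT) realizes this gain, but its level is only asymptotic, while the less efficient sign test is exact. We study how much exactness is compatible with the gain.

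For any tolerance $\eps>0$, we construct a randomized test whose null rejection probability lies between $\alpha-\eps$ and $\alpha$ in finite samples, with no condition on the base distribution, the basis function or the model parameters. Let $n$ be the total sample size, and let $\eps\to0$ with $\log\log(1/\eps)=o(n)$. Under the regularity conditions of the ELRT and Cram\'er's condition on the basis, this test and the ELRT reach the same decision with probability tending to one, under the null hypothesis and contiguous alternatives.

The tolerance cannot be removed. For a single quantile, absolutely continuous populations and a basis with a strictly monotone component, every test that is exact under the DRM remains exact without it, and the sign test is uniformly most powerful unbiased. Under bounded-density and moment conditions, the efficiency gain is already lost when $\liminf n^{-1}\log\log(1/\eps)>\log(2m+1)$, where $m+1$ is the number of populations. The limit on the accuracy of an efficient test is therefore doubly exponential in $n$.
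\end{abstract}

\section{Introduction}

Consider $m+1\ge2$ populations with distributions $G_0,\ldots,G_m$ on an interval of the real line, and an independent random sample from each. The density ratio model (DRM) of Anderson \cite{anderson} links them through
\begin{equation}\label{drm}
\mathrm{d}G_k(x)=\exp\{\theta_k^\top\bq(x)\}\dd G_0(x),\qquad k=1,\ldots,m .
\end{equation}
The basis function $\bq=(1,\bq_-^\top)^\top$ is known and has dimension $d\ge2$. The vectors $\theta_k$ and the base distribution $G_0$ are unknown. Since all samples carry information on $G_0$, the quantiles of each population can be estimated more precisely than from its own sample \cite{chenliu}.

Zhang, Zhu and Chen \cite{zzc} turned this gain into tests and confidence regions. They showed that the empirical likelihood ratio test (ELRT) for quantiles has a chi-square limit under the DRM, and their simulations found the approximation accurate for samples of size 50 to 200. Later work treats general estimating equations \cite{ylw}, very unequal sample sizes \cite{zc} and the bootstrap \cite{zyc}. These guarantees are asymptotic and hold at fixed populations. A user of the DRM thus gives up a main attraction of quantile inference: the randomized sign test, which uses one sample only, has exactly its nominal level for every continuous population. Higher-order corrections do not restore this property. Even for one sample, smoothing and Bartlett correction leave an error of order $n^{-2}$, and they need a smooth density \cite{chenhall}.

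This paper asks how close to exact a test can be while it keeps the efficiency of the ELRT. The answer has two parts.

First, we construct a test whose null rejection probability is in $[\alpha-\eps,\alpha]$ for \emph{every} DRM, at all sample sizes $n_k\ge3$ (Theorem~\ref{thm:size}). For a fixed DRM that satisfies the conditions of \cite{zzc} and Cram\'er's condition, the test is asymptotically equivalent to the ELRT whenever $\eps\to0$ and $\log\log(1/\eps)=o(n)$ (Theorem~\ref{thm:eff} and Corollary~\ref{cor:elrt}). For example, $\eps=\exp\{-\exp(n/\log n)\}$ is allowed.

Second, a somewhat smaller tolerance destroys the gain. Consider one quantile, absolutely continuous populations, and a basis with a strictly monotone component, such as $(1,x,x^2)^\top$ or $(1,x,\log x)^\top$. No exact test is more powerful than the one-sided sign test, and the two-sided sign test is uniformly most powerful unbiased, however large the other samples are (Theorem~\ref{thm:exact}). Under bounded-density and moment conditions, the first conclusion persists up to a negligible error when $\liminf n^{-1}\log\log(1/\eps)>\log(2m+1)$ (Theorem~\ref{thm:near}).

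Several ingredients come from earlier work. Romano and Wolf \cite{rw} showed that finite-sample validity and asymptotic efficiency can coexist for the mean of a bounded variable. Vor\'a\v{c}ek and Orabona \cite{vo} developed fixed-horizon betting tests for that problem, and Martinez-Taboada and Ramdas \cite{mr} made them efficient by tracking a Gaussian rejection probability. The last step of our test is a multivariate form of their device; see also \cite{loo} for betting tests of exact size. These methods need a bounded statistic with a known null mean, whereas the efficient score under the DRM depends on the unknown $\theta_k$ and $G_0$. Conditioning on sufficient statistics would remove these unknowns, but for continuous data it leaves no randomness. Approximate conditioning \cite{pp,bj} is the known remedy. Our main new tool is a form of it that matches exponentially many polynomial moments, has a doubly exponentially small error uniformly in the parameters, and loses no efficiency. The negative results are related to completeness theorems \cite{halmos,hoeffding,mattner} and to examples of inefficient best unbiased estimators \cite{portnoy,mattner}.

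Section~\ref{sec:problem} defines the test. Section~\ref{sec:prop} gives its size and efficiency, and Section~\ref{sec:power} bounds the power of tests with smaller tolerances. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Research problem and proposed approach}\label{sec:problem}

Write $x_{k1},\ldots,x_{kn_k}$ for the sample from $G_k$, and let $n=\sum_kn_k$. Let $\beta\in\R^D$, with $D=m(d-1)$, collect the coefficients of $\bq_-$ in $\theta_1,\ldots,\theta_m$. Given distinct pairs $(r_j,\tau_j)$ of a population index and a level in $(0,1)$, we test
\begin{equation}\label{null}
H_0:\ G_{r_j}(\xi_j^*)=\tau_j,\qquad j=1,\ldots,l .
\end{equation}
Within a population, the hypothesized quantiles $\xi_j^*$ are taken to increase with $\tau_j$.

Fix a level $\alpha\in(0,1)$ and a tolerance $\eps\in(0,\alpha]$. Fix also a Borel set $\cC\subset\R^l$ that has standard normal probability $\alpha$ and a boundary of Lebesgue measure zero. The two-sided test uses $\cC=\{y:\|y\|^2>\chi^2_l(1-\alpha)\}$. For $l=1$, a half-line gives a one-sided test.

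Choose an integer $M$ with $3\le M\le\min_kn_k$. Form $M$ disjoint blocks, each with $b_k=\lfloor n_k/M\rfloor$ observations from sample $k$, and put
\[
b=\sum_{k}b_k,\qquad K=\min(M,b)^{1/4},\qquad
L=\big\lceil\log_3\{2M(m+1)^b/\eps\}\big\rceil .
\]
The first two steps below are carried out within each block.

\medskip\noindent
\textbf{Step 1: a bounded sign statistic.}
For each $j$, add the terms $\ind(x\le\xi_j^*)-\tau_j$ one at a time, as $x$ runs through the observations of the block that come from population $r_j$. Stop early if the absolute value of the sum exceeds $K\sqrt b-1$. Average the final sum over all orders of these observations, divide by $\sqrt b$, and call the result $W_j$. Then $|W_j|\le K$, and $\E W_j=0$ under $H_0$ by optional stopping.

\medskip\noindent
\textbf{Step 2: borrowing from the other samples.}
List the observations of the block in uniformly random order as $z=(z_1,\ldots,z_b)$. A \emph{labelling} $\sigma\in\{0,\ldots,m\}^b$ assigns $b_k$ of them to population $k$, for each $k$. Given $z$, the statistic $W_j$ is a function of the labelling, and so is
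\[
T(\sigma)=\Big(\sum_{i:\sigma_i=k}\bq_-(z_i)\Big)_{k=1,\ldots,m}\in\R^D .
\]
By \eqref{drm}, the actual labelling has the conditional distribution
\begin{equation}\label{label}
\Pr(\sigma\mid z)=\exp\{\beta^\top T(\sigma)\}\Big/\sum_{\sigma'}\exp\{\beta^\top T(\sigma')\}.
\end{equation}
Partition $\R^D$ into a fixed grid of half-open cubes of diameter $1/b$. Call a cube \emph{deep} if every point within distance $1$ of it belongs to the convex hull of the points $T(\sigma)$. For each deep cube $Q$ and each $j$, define the values $U_j(\sigma)$, for $T(\sigma)\in Q$, as the minimizer of $\sum_{T(\sigma)\in Q}U_j(\sigma)^2$ subject to $|U_j(\sigma)|\le K$ and
\begin{equation}\label{match}
\sum_{T(\sigma)\in Q}\{U_j(\sigma)-W_j(\sigma)\}\,p(T(\sigma))=0
\quad\text{for all polynomials $p$ of degree at most $L$.}
\end{equation}
This convex quadratic program has a unique solution, because $W_j$ is feasible. If $T(\sigma)$ is not in a deep cube, put $U_j(\sigma)=W_j(\sigma)$. The output of the block is $U=(U_1,\ldots,U_l)^\top$ at the actual labelling. No parameter has been estimated.

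\medskip\noindent
\textbf{Step 3: combining the blocks.}
Let $M_0=\lceil\sqrt M\rceil$ and $N=M-M_0$. In block 1, compute the sum of squares of the $l$ unstopped sums of Step 1. Its null distribution is determined by the $\tau_j$. Let $V$ be its randomized upper-tail $p$-value, which is uniform on $(0,1)$ under $H_0$. Let $\hat\Lambda$ be the average of $UU^\top$ over blocks $2,\ldots,M_0$, plus $M^{-1}$ times the identity matrix $\mathbf I$. Denote the outputs of the other blocks by $U^{(1)},\ldots,U^{(N)}$, and put
\[
S_t=N^{-1/2}\hat\Lambda^{-1/2}\sum_{i\le t}U^{(i)},\qquad
\Gamma(s,y)=\Pr(y+\sqrt{1-s}\,Z\in\cC),\quad 0\le s<1 .
\]
Here and below, $Z$ is a standard normal vector of the appropriate dimension, independent of the data. Starting from $P_0=\alpha-\eps/2$, define
\[
P_t=P_{t-1}+H_t^\top U^{(t)},\qquad
H_t=N^{-1/2}\hat\Lambda^{-1/2}\,\nabla_y\Gamma\big((t-1)/N,S_{t-1}\big),
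\]
with one exception: the stake $H_t$ is cancelled, that is, replaced by $0$, if either of the numbers $P_{t-1}\pm K\|H_t\|_1$ lies outside $[\alpha/(2b),1]$. Hence $P_t$ always stays in this interval. \emph{The test rejects $H_0$ when $V\le P_N$.}

\section{Finite-sample and asymptotic properties of the test}\label{sec:prop}

\subsection{Size in finite samples}

Step 2 changes the sign statistic but barely changes its mean. The next bound does not depend on $\beta$, $G_0$ or $\bq$.

\begin{lem}\label{lem:bias}
Under every DRM, for every $z$ and $j$,
\[
|\E(U_j-W_j\mid z)|\le K(m+1)^b3^{-L}\le K\eps/(2M).
\]
\end{lem}

\begin{thm}\label{thm:size}
Under every DRM \eqref{drm} that satisfies $H_0$,
\[
\alpha-\eps\le\Pr(V\le P_N)\le\alpha .
\]
\end{thm}

The values of $\xi^*$ that are not rejected form a confidence region. Its coverage probability is between $1-\alpha$ and $1-\alpha+\eps$ under every DRM with a continuous base distribution.

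\subsection{Asymptotic properties}

We now fix the populations and let $n\to\infty$ with $n_k/n\to\rho_k$. The true quantiles $\xi_j$ are assumed to satisfy $G_{r_j}(\xi_j)=\tau_j$. Let $(I,X)$ be a random pair with $\Pr(I=k)=\rho_k$ and $X\sim G_k$ given $I=k$. Write $\pi_k(x)=\Pr(I=k\mid X=x)$, and write $\E_k$ for expectation given $I=k$. Define $w(k,x)\in\R^l$ and $u(k,x)\in\R^{md}$ by
\[
w_j(k,x)=\ind(k=r_j)\{\ind(x\le\xi_j)-\tau_j\},\qquad
u(k,x)=\big(\{\ind(k=r)-\pi_r(x)\}\bq(x)\big)_{r=1,\ldots,m}.
\]
The sign test is based on $w$. As Corollary~\ref{cor:elrt} records, the ELRT is asymptotically based on its projection
\[
\zeta=\E(w\mid X)+\E(wu^\top)\{\E(uu^\top)\}^{-1}u,
\qquad\text{with covariance } \Lambda=\E(\zeta\zeta^\top).
\]

\noindent\textbf{Conditions:}
\begin{enumerate}[(i)]
\item Each $\rho_k$ is positive.
\item $\E_k\|\bq(X)\|^2<\infty$ for each $k$.
\item Cram\'er's condition holds: $\limsup_{\|t\|\to\infty}|\E_0\exp\{\ii t^\top\bq_-(X)\}|<1$.
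\item The matrix $\Lambda$ is nonsingular.
\item $\eps\to0$, $M\to\infty$, $b\to\infty$ and $\log L=o(b)$.
\item The hypothesized values, which may depend on $n$, satisfy $\sqrt n\,\rho_{r_j}\{G_{r_j}(\xi_j^*)-\tau_j\}\to\delta_j$ for some $\delta\in\R^l$.
\end{enumerate}

We comment on these conditions.
\begin{enumerate}
\item Condition (iii) holds if $G_0$ has a Lebesgue density and the components of $\bq$ are linearly independent and real analytic on the interior of the sample space. The sum of $d-1$ independent copies of $\bq_-(X)$ then has a density, and the Riemann--Lebesgue lemma applies.
\item Under (iii), no nontrivial linear combination of $\bq(X)$ vanishes almost surely. Since every $\pi_k$ is positive, $\E(uu^\top)$ is invertible. Condition (iv) is automatic for $l=1$, because $\E(w\mid X)\ne0$.
\item If $\eps\to0$ and $\log\log(1/\eps)=o(n)$, then (v) holds with
$M=\lfloor\{n/\log(n+\log(1/\eps))\}^{1/2}\rfloor$.
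\end{enumerate}

Put $f=w-\zeta$. By construction $\E(f\mid X)=0$ and $\E(fu^\top)=0$, and therefore
\begin{equation}\label{orth}
\E(f\mid X)=0,\qquad \E_k(f\bq^\top)=0\ \text{ for all }k,\qquad \E(f\zeta^\top)=0 .
\end{equation}
In particular, $w$, $f$ and $\zeta$ have mean zero in each sample. We denote a normalized sum over one block by a bar, so that $\bar f=b^{-1/2}\sum_if(\sigma_i,z_i)$.

For continuous data, $z$ and the exact value of $T$ typically determine the labelling, and hence $\bar f$. The next lemma shows that knowing $T$ to within $e^{-o(b)}$ is of no help in predicting $\bar f$.

\begin{lem}\label{lem:fine}
Assume (i) to (iii) and $b\to\infty$. Let $Y=T+\eta Z$, where $0<\eta\le1$ and $\log(1/\eta)=o(b)$.
\begin{enumerate}[(a)]
\item There is a constant $C$ such that $\Pr\{Y\in B(z)\}\le C\sqrt v$ for every measurable family of sets $B(z)\subset\R^D$ of volume at most $v$.
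\item $\E\|\E(\bar f\mid z,Y)\|^2\to0$.
\end{enumerate}
\end{lem}

A polynomial of degree $e^{o(b)}$ cannot resolve $T$ on a finer scale than this. Step 2 therefore removes the noise $\bar f$ from the sign statistic.

\begin{lem}\label{lem:proj}
Under (i) to (vi), $\E\|U-\bar\zeta\|^2\to0$ and $\sqrt M\,\E U\to\delta$.
\end{lem}

\begin{thm}\label{thm:eff}
Assume (i) to (vi), and let
\[
\Delta_n=\Lambda^{-1/2}\Big\{n^{-1/2}\sum_{k,i}\zeta(k,x_{ki})+\delta\Big\}.
\]
Then $\ind(V\le P_N)=\ind(\Delta_n\in\cC)$ with probability tending to one. In particular, the rejection probability tends to $\Pr(Z+\Lambda^{-1/2}\delta\in\cC)$. Under (i) and (v) alone, the power against every fixed alternative tends to one.
\end{thm}

Let $R_n$ be the ELRT statistic for \eqref{null}. Its analysis in \cite{zzc} assumes (i), that $\E_0(\bq\bq^\top)$ is positive definite, and that $\E_0\exp(\theta^\top\bq)$ is finite for $\theta$ near each of $0,\theta_1,\ldots,\theta_m$. It also uses that $\E(w\mid X)$ has a nonsingular covariance matrix. We call these four assumptions the regularity conditions of the ELRT. They imply (ii) and (iv).

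\begin{cor}\label{cor:elrt}
Assume the regularity conditions of the ELRT, (iii), (v) and $\xi^*=\xi$. Then $R_n=\|\Delta_n\|^2+o_p(1)$. Hence the two-sided test and the ELRT reach the same decision with probability tending to one, under $H_0$ and under every contiguous sequence of alternatives.
\end{cor}

\section{Power of exact tests and comparison}\label{sec:power}

We now show that the tolerance cannot be much smaller. Let $l=1$. Since any population may be taken as the base, we write the hypothesis as $H_0:G_0(\xi^*)=\tau$, with $\xi^*$ interior to the sample space. Throughout this section, one component of $\bq$, denoted by $q_2$, is strictly monotone.

To show that the obstruction does not come from atoms or heavy tails, we impose requirements only at \emph{tame} DRMs. These are the DRMs in which $G_0$ has a Lebesgue density and $\bq(X)$ is bounded almost surely. A test is \emph{$\eps$-exact} if its rejection probability is within $\eps$ of $\alpha$ at every tame DRM satisfying $H_0$. It is \emph{unbiased} if that probability is at most $\alpha$ at these DRMs and at least $\alpha$ at all other tame DRMs.

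The sign tests are the level-$\alpha$ randomized binomial tests based on $N_0=\sum_i\ind(x_{0i}\le\xi^*)$. By the two-sided sign test we mean the unbiased version \cite[Section 4.2]{lr}. Below, $F=(F_0,\ldots,F_m)$ denotes arbitrary absolutely continuous populations, which need not follow a DRM.

\begin{thm}\label{thm:exact}
The following hold for all sample sizes.
\begin{enumerate}[(a)]
\item A $0$-exact test has rejection probability $\alpha$ at every $F$ with $F_0(\xi^*)=\tau$. At every other $F$, its power is at most that of the one-sided sign test directed towards $F$.
\item At every $F$ with $F_0(\xi^*)\ne\tau$, the power of an unbiased test is at most that of the two-sided sign test.
\end{enumerate}
\end{thm}

For $C>2$, let $\mathcal F_C$ be the class of all $F$ such that $1/C\le F_0(\xi^*)\le1-1/C$ and, under each $F_k$, the variable $q_2(X)$ has a density bounded by $C$ and $\E|q_2(X)|\le C$.

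\begin{thm}\label{thm:near}
Fix $m$, $\tau$, $\alpha$ and $C$, and suppose that
\begin{equation}\label{fast}
\liminf_{n\to\infty}n^{-1}\log\log(1/\eps_n)>\log(2m+1).
\end{equation}
For all large $n$, every $\eps_n$-exact test satisfies both conclusions of Theorem~\ref{thm:exact}(a) up to an additive error $e^{-n^2/2}$, uniformly over $\xi^*$ and $F\in\mathcal F_C$.
\end{thm}

Together with Section~\ref{sec:prop}, this gives a direct comparison of the two regimes. Let $\Phi$ be the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $\Lambda_0=\E w^2=\rho_0\tau(1-\tau)$.

\begin{cor}\label{cor:threshold}
Assume (i) to (iii). Suppose that the populations are absolutely continuous, that $q_2(X)$ has a bounded density under each of them, and that $\ind(X\le\xi)$ is not almost surely a linear combination of $\bq(X)$. Then $\Lambda<\Lambda_0$, and the following hold.
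\begin{enumerate}[(a)]
\item If $0<\eps_n\to0$ and $\log\log(1/\eps_n)=o(n)$, there are $\eps_n$-exact tests whose power under (vi) tends to $\Phi(\delta/\sqrt\Lambda-z_\alpha)$.
\item If \eqref{fast} holds, then under (vi) with $\delta>0$ the power of any $\eps_n$-exact tests has upper limit at most $\Phi(\delta/\sqrt{\Lambda_0}-z_\alpha)$.
\item If \eqref{fast} holds and $\xi^*=\xi$, then no $\eps_n$-exact tests agree with $\ind\{\Delta_n^2>\chi_1^2(1-\alpha)\}$ with probability tending to one.
\end{enumerate}
\end{cor}

The loss is considerable. For identical populations, the definition of $\zeta$ gives $\Lambda/\Lambda_0=\rho_0+(1-\rho_0)R^2$, where $R^2$ is the squared multiple correlation of $\ind(X\le\xi)$ with $\bq(X)$. For six equally large samples from one normal distribution and $\bq=(1,x,x^2)^\top$, this ratio is about $0.70$ at the median and $0.61$ at the fifth percentile. Asymptotically, an exact test then needs about $43\%$ and $65\%$ more data to match the one-sided test of Section~\ref{sec:problem}.

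Our results have some limits. They do not settle the case in which $n^{-1}\log\log(1/\eps_n)$ has a limit in $(0,\log(2m+1)]$. The size guarantee requires the DRM to hold. The efficiency statements are for fixed populations and a fixed basis, and we have not studied the finite-sample power numerically. Step 2 enumerates up to $(m+1)^b$ labellings, so the smallest tolerances are of theoretical interest only. If $\eps$ is a negative power of $n$, however, Condition (v) allows $b$ of order $\sqrt{\log n}$, and each quadratic program then has size $n^{o(1)}$.

\appendix

\section{Proofs of the results in Section~\ref{sec:prop}}\label{app:A}

In this appendix, $c$ and $C$ are positive constants that do not depend on $n$. Normalized sums of independent copies of a centred square-integrable variable have uniformly integrable squares. Hence $\|\bar w\|^2$, $\|\bar f\|^2$ and $\|\bar\zeta\|^2$ are uniformly integrable under (ii).

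\subsection{Proof of Lemma~\ref{lem:bias}}

Let $Q$ be a deep cube with centre $y_Q$. The unit ball around $y_Q$ lies in the convex hull of the points $T(\sigma)$. The denominator of \eqref{label} is therefore at least $\exp(\beta^\top y_Q+\|\beta\|)$.

In the contribution of $Q$ to $\E(U_j-W_j\mid z)$, factor out $\exp(\beta^\top y_Q)$. By \eqref{match}, we may then subtract from $\exp\{\beta^\top(T-y_Q)\}$ its Taylor polynomial of degree $L$. Since $\|T-y_Q\|\le1/(2b)\le1/4$ on $Q$, each labelling contributes at most
\[
2Ke^{-\|\beta\|}\,e^{\|\beta\|/4}\frac{(\|\beta\|/4)^{L+1}}{(L+1)!}
=2K\,3^{-L-1}\,\frac{e^{-a}a^{L+1}}{(L+1)!}\le K3^{-L}
\]
in absolute value, where $a=3\|\beta\|/4$. Labellings outside the deep cubes contribute nothing, and there are at most $(m+1)^b$ labellings. The second inequality of the lemma follows from the definition of $L$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

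Under $H_0$ we have $\E W_j=0$, so $|\E U_j|\le K\eps/(2M)$ by Lemma~\ref{lem:bias}. The stake $H_t$ is independent of $U^{(t)}$, and the cancellation rule ensures $K\|H_t\|_1\le1$. Thus $|\E P_t-\E P_{t-1}|\le\eps/(2M)$, and $|\E P_N-P_0|\le\eps/2$. Finally, $V$ is uniform and independent of $P_N\in[0,1]$, so $\Pr(V\le P_N)=\E P_N$. \qed

\subsection{Proof of Lemma~\ref{lem:fine}}

We treat one component of $f$ at a time. The proof is a second-moment Fourier calculation of the kind used for random number partitioning \cite{bcp}.

\emph{Reduction to independent labels.}
Under an auxiliary law $\Pr^\circ$, let the pairs $(\sigma_i,z_i)$, $1\le i\le b$, be independent, with $\Pr^\circ(\sigma_i=k)=b_k/b$ and $z_i\sim G_k$ given $\sigma_i=k$. Let $\mathcal A$ be the event that each label $k$ occurs $b_k$ times. A block has law $\Pr^\circ(\cdot\mid\mathcal A)$, and $\Pr^\circ(\mathcal A)\ge cb^{-m/2}$ by Stirling's formula. Let $\varphi_\eta$ be the density of $\eta Z$. For $\Xi=1$ or $\Xi=\bar f$, put
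\[
\gamma_\Xi(z,y)=\E^\circ\{\Xi\,\ind_{\mathcal A}\,\varphi_\eta(y-T)\mid z\},\qquad
J_\Xi=\E^\circ\int\gamma_\Xi(z,y)^2\dd y .
\]
Then $\E(\Xi\mid z,Y)=\gamma_\Xi(z,Y)/\gamma_1(z,Y)$. If $B(z)$ has volume at most $v$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\E\big[|\E(\Xi\mid z,Y)|\,\ind\{Y\in B(z)\}\big]
=\frac{\E^\circ\int_{B(z)}|\gamma_\Xi|\dd y}{\Pr^\circ(\mathcal A)}
\le Cb^{m/2}(vJ_\Xi)^{1/2}.
\end{equation}
We shall prove that
\begin{equation}\label{J}
J_1=O(b^{-m-D/2}),\qquad J_{\bar f}=o(b^{-m-D/2}).
\end{equation}
Part (a) is then immediate. For (b), apply \eqref{cs} to the ball of radius $R\sqrt b$ around $\E T$. For fixed $R$, the right-hand side tends to zero. The variable $Y$ falls outside this ball with probability at most $C/R^2$, and $\E\bar f^2\le C$. Letting $R\to\infty$ shows that $\E(\bar f\mid z,Y)\to0$ in $L^1$. Its square is uniformly integrable because $\bar f^2$ is, so it also tends to zero in $L^2$.

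\emph{Fourier representation.}
Let $t=(t_1,\ldots,t_m)$ with $t_k\in\R^d$, and put $t_0=0$. Let $t'\in[-\pi,\pi]^m$ collect the first coordinates of the $t_k$, and let $t''\in\R^D$ collect the others. Define
\[
\Theta_\Xi(t)=\E^\circ\Big|\E^\circ\Big\{\Xi\exp\Big(\ii\sum_{i}t_{\sigma_i}^\top\bq(z_i)\Big)\Bigm|z\Big\}\Big|^2 .
\]
The sum in the exponent equals $t''^\top T$ plus the inner product of $t'$ with the label counts. Fourier inversion in $t'$ therefore extracts the event $\mathcal A$. Plancherel's identity in $y$ and Minkowski's inequality in $t'$ give
\begin{equation}\label{planch}
J_\Xi\le\int_{\R^D}e^{-\eta^2\|t''\|^2}\Big\{\int_{[-\pi,\pi]^m}\Theta_\Xi(t)^{1/2}\dd t'\Big\}^2\dd t''.
\end{equation}
Let $\sigma_1'$ be a conditionally independent copy of $\sigma_1$ given $z_1$. Put $\chi=\exp\{\ii(t_{\sigma_1}-t_{\sigma_1'})^\top\bq(z_1)\}$ and
\[
\kappa_0(t)=\E^\circ\chi,\qquad
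\kappa_1(t)=\E^\circ\{f(\sigma_1,z_1)\chi\},\qquad
\kappa_2(t)=\E^\circ\{f(\sigma_1,z_1)f(\sigma_1',z_1)\chi\}.
\]
Here $\kappa_0$ and $\kappa_2$ are nonnegative, being means of squared moduli, and all three functions are bounded. Expanding the square and using independence, we obtain
\begin{equation}\label{theta}
\Theta_1=\kappa_0^{\,b},\qquad
\Theta_{\bar f}=\kappa_2\kappa_0^{\,b-1}+(b-1)|\kappa_1|^2\kappa_0^{\,b-2}.
\end{equation}

\emph{A bound on $\kappa_0$.}
Let $I'$ be a conditionally independent copy of $I$ given $X$. Since $b_k/b\to\rho_k>0$, the density of $(\sigma_1,\sigma_1',z_1)$ relative to $(I,I',X)$ tends to one uniformly. Keeping only the terms with $I'=0$ gives
\[
1-\kappa_0(t)\ge c\sum_{k=1}^m\E\big[\pi_0(X)\pi_k(X)\{1-\cos t_k^\top\bq(X)\}\big].
\]
Near $t_k=0$, the $k$th term is at least $c\|t_k\|^2$, by (ii) and the linear independence of $\bq(X)$.

Suppose that this term tends to zero along some sequence of values of $t_k$. Then $\exp(\ii t_k^\top\bq)\to1$ in $G_0$-probability. By (iii), the characteristic function of $\bq_-(X)$ is bounded away from one in modulus outside each neighbourhood of the origin. Hence the last $d-1$ coordinates of $t_k$ tend to zero. So does the first, since it lies in $[-\pi,\pi]$. It follows that
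\begin{equation}\label{kappa}
\kappa_0(t)\le\exp\{-c\min(\|t\|^2,1)\}
\end{equation}
throughout the range of integration.

\emph{Proof of \eqref{J}.}
Split the inner integral of \eqref{planch} at $\|t\|=1$. By \eqref{theta} and \eqref{kappa}, the part with $\|t\|>1$ contributes at most $Cbe^{-cb}\eta^{-D}$. This is exponentially small, because $\log(1/\eta)=o(b)$.

In the other part, substitute $t=a/\sqrt b$, which produces the factor $b^{-m-D/2}$. There $\Theta_1\le\exp(-c\|a\|^2)$, and the first claim follows. For the second, $\E^\circ f(\sigma_1,z_1)=0$ implies $\sqrt b\,|\kappa_1(a/\sqrt b)|\le C\|a\|$. Hence
\[
\Theta_{\bar f}(a/\sqrt b)\le C(1+\|a\|^2)\exp(-c\|a\|^2).
\]
For fixed $a$, dominated convergence and \eqref{orth} give
\[
\sqrt b\,\kappa_1(a/\sqrt b)\to\ii\,\E\{f(I,X)(a_I-a_{I'})^\top\bq(X)\}=0,\qquad
\kappa_2(a/\sqrt b)\to\E\{\E(f\mid X)^2\}=0 .
\]
Thus $\Theta_{\bar f}(a/\sqrt b)\to0$, and dominated convergence in \eqref{planch} completes the proof. \qed

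\subsection{Proof of Lemma~\ref{lem:proj}}

We use the following case of a theorem of Wongkew \cite{wongkew}. Take the zero set of a nonzero polynomial of degree at most $L$ on $\R^D$, and intersect it with a unit ball. If $Lh\le1$, the points within distance $h$ of this intersection have volume at most $C_DLh$, where $C_D$ depends only on $D$.

Fix a coordinate $j$ and drop it from the notation.

\emph{The sign statistic.}
Put $\mu=G_r(\xi^*)-\tau=O(n^{-1/2})$, so that $b\mu^2\to0$. Since $K\to\infty$, Kolmogorov's inequality shows that the probability of early stopping in Step 1 tends to zero. After division by $\sqrt b$, the stopped and full sums differ in mean square by at most $1+b\mu^2$ times this probability. Averaging over orders does not increase that difference. Replacing $\xi^*$ by $\xi$ changes the normalized full sum by at most $|\mu|+b\mu^2$ in mean square. Therefore
\begin{equation}\label{W}
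\E(W-\bar\zeta-\bar f)^2\to0 .
\end{equation}
Wald's identity gives $\E W=b^{-1/2}b_r\mu\{1+o(1)\}$. Since $Mb/n\to1$, we get $\sqrt M\,\E W\to\delta$. Lemma~\ref{lem:bias} then gives $\sqrt M\,\E U\to\delta$.

\emph{A variational inequality.}
The constraints in Step 2 are linear, so Lagrange multipliers exist. On each deep cube $Q$ there is thus a polynomial $p_Q$ of degree at most $L$, depending on $z$, such that $U$ equals $p_Q(T)$ truncated to $[-K,K]$. We take the one with the smallest coefficient norm, which is a measurable choice. Because $|W|\le K$, we have $(U-W)\{p_Q(T)-U\}\ge0$ on $Q$.

Each difference $\zeta(k,x)-\zeta(0,x)$ is a linear combination of $\bq(x)$. Given $z$, the statistic $\bar\zeta$ is therefore an affine function of $T$. Applying \eqref{match} to $p_Q-\bar\zeta$ yields
\[
\sum_{T(\sigma)\in Q}(U-W)(U-\bar\zeta)=-\sum_{T(\sigma)\in Q}(U-W)\{p_Q(T)-U\}\le0 .
\]
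Within a cube, the probabilities \eqref{label} differ by a factor of at most $e^{\|\beta\|/b}$. Outside the deep cubes $U=W$. Hence
\[
\E\{(U-W)(U-\bar\zeta)\}\le(e^{\|\beta\|/b}-1)\,\E|(U-W)(U-\bar\zeta)|=O(K^2/b)\to0 .
\]
Equivalently, $\E(U-\bar\zeta)^2\le\E\{(W-\bar\zeta)(U-\bar\zeta)\}+o(1)$. By the Cauchy--Schwarz inequality, $\E U^2$ is bounded. Also $\E(\bar f\bar\zeta)\to0$ by \eqref{orth}. With \eqref{W}, we conclude that
\begin{equation}\label{var}
\E(U-\bar\zeta)^2\le\E(\bar fU)+o(1).
\end{equation}

\emph{The observed cube is deep.}
Let $a=(a_1,\ldots,a_m)$ be a unit vector in $\R^D$, and choose $k$ with $\|a_k\|\ge m^{-1/2}$. Pair the observations $x_{0i}$ and $x_{ki}$ of the block for $i\le\min(b_0,b_k)$. Exchange the labels within each pair for which this increases $a^\top T$. This shows that
\[
\max_\sigma a^\top\{T(\sigma)-T\}\ge\sum_i\big[a_k^\top\{\bq_-(x_{0i})-\bq_-(x_{ki})\}\big]_+ .
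\]
Each summand has positive mean, because $G_0$ and $G_k$ are equivalent and $a_k^\top\bq_-(X)$ is not degenerate. By compactness and the uniform law of large numbers, with probability tending to one the right-hand side exceeds $cb$ for all $a$. The convex hull then contains the ball of radius $cb$ around $T$, so $T$ lies in a deep cube.

Let $\Psi(z,y)$ be the truncation of $p_Q(y)$ if $y$ lies in a deep cube $Q$, and zero otherwise. Then $U-\Psi(z,T)$ equals $W$ on an event of vanishing probability and is zero elsewhere. By \eqref{W} and uniform integrability, $U-\Psi(z,T)\to0$ in $L^2$.

\emph{Replacing $T$ by $Y$.}
Apply Lemma~\ref{lem:fine} with $\eta=b^{-2D-5}L^{-1}$, which is allowed by (v). Except with probability $O(1/b)$, we have $\|T-\E T\|\le b$ and $\|Y-T\|\le b\eta$.

The ball of radius $b$ around $\E T$ meets $O(b^{2D})$ cubes. Let $\Sigma(z)$ be the union of the faces of these cubes and of the level sets $\{y\in Q:p_Q(y)=i/b\}$. Here $Q$ runs over those of the cubes that are deep and have nonconstant $p_Q$, and $i$ runs over the integers with $|i|\le bK$. Thus $\Sigma(z)$ has $O(b^{2D+2})$ pieces. By Wongkew's bound, its neighbourhood of radius $b\eta$ has volume $O(b^{2D+3}L\eta)=O(b^{-2})$. By Lemma~\ref{lem:fine}(a), $Y$ lies in this neighbourhood with probability $O(1/b)$.

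Outside these exceptional events, the segment from $T$ to $Y$ avoids $\Sigma(z)$, so $|\Psi(z,T)-\Psi(z,Y)|\le1/b$. Consequently
\[
\E\{\Psi(z,T)-\Psi(z,Y)\}^2\le b^{-2}+O(K^2/b)\to0 .
\]
Hence $U-\Psi(z,Y)\to0$ in $L^2$, and $\Psi(z,Y)$ is bounded in $L^2$. Lemma~\ref{lem:fine}(b) now gives
\[
\E(\bar fU)=\E\{\E(\bar f\mid z,Y)\Psi(z,Y)\}+o(1)\to0,
\]
and \eqref{var} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

By Lemma~\ref{lem:proj}, $\|U\|^2$ is uniformly integrable and $\E(UU^\top)\to\Lambda$. The weak law of large numbers gives $\hat\Lambda\to\Lambda$ in probability. The blocks are independent and $Nb/n\to1$, so the same lemma gives
\begin{equation}\label{SN}
S_N=\Delta_n+o_p(1).
\end{equation}
We claim that
\begin{equation}\label{track}
\E|P_N-\ind(S_N\in\cC)|\to0 .
\end{equation}
Since $\hat\Lambda$ is independent of the last $N$ blocks, it suffices to prove this when $\hat\Lambda$ is a nonrandom sequence tending to $\Lambda$. The increments $D_t=S_t-S_{t-1}$ are then independent and identically distributed, with
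\[
\|D_t\|\le CN^{-1/4},\qquad N\,\E D_t\to\Lambda^{-1/2}\delta,\qquad N\,\E(D_tD_t^\top)\to\mathbf I .
\]

Fix $s\in(0,1)$ and put $t^*=\lfloor sN\rfloor$. On $[0,s]\times\R^l$, the function $\Gamma$ has bounded derivatives of all orders and satisfies $\partial_s\Gamma+\tfrac12\operatorname{tr}\nabla_y^2\Gamma=0$. Write $\Gamma_t=\Gamma(t/N,S_t)$. For $t\le t^*$, Taylor's formula at $((t-1)/N,S_{t-1})$ gives
\[
\Gamma_t-\Gamma_{t-1}=\nabla_y\Gamma^\top D_t
+\tfrac12\operatorname{tr}\{\nabla_y^2\Gamma\,(D_tD_t^\top-\mathbf I/N)\}
+O(\|D_t\|^3+\|D_t\|/N+N^{-2}).
\]
The absolute remainders have total mean $O(N^{-1/4})$. The conditional means of the trace terms are uniformly $o(1/N)$, and their variances sum to $O(N^{-1/2})$. Moreover, $\Gamma_0=\alpha=P_0+o(1)$. By Doob's inequality, the process defined like $P_t$ but without cancellations stays within $o_p(1)$ of $\Gamma_t$, uniformly in $t\le t^*$.

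Now $\max_t\|S_t\|=O_p(1)$, and $\Gamma$ is bounded away from $0$ and $1$ on compact subsets of $[0,s]\times\R^l$. The proposed stakes satisfy $K\|H_t\|_1=O(N^{-1/4})$ for $t\le t^*$, and $\alpha/(2b)\to0$. With probability tending to one, no stake is therefore cancelled up to time $t^*$. Hence $P_{t^*}-\Gamma_{t^*}\to0$ in probability.

For the later steps, the bound $\|\nabla_y\Gamma(s',y)\|\le(1-s')^{-1/2}$ and $\E D_t=O(1/N)$ show that the conditional mean of $P_N-P_{t^*}$, given the past at time $t^*$, is at most $C\sqrt{1-s}+o(1)$ in absolute value. Because $P_N\in[0,1]$, this implies
\[
\E|P_N-P_{t^*}|\le2\,\E\min(P_{t^*},1-P_{t^*})+C\sqrt{1-s}+o(1).
\]
The minimum is at most $|P_{t^*}-\ind(S_N\in\cC)|$. By the central limit theorem, $(S_{t^*},S_N)$ converges in distribution to $(\mathbb B_s,\mathbb B_1)$, where $\mathbb B$ is a Brownian motion with drift $\Lambda^{-1/2}\delta$. Thus
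\[
\limsup_n\E|P_N-\ind(S_N\in\cC)|\le3\,\E|\Gamma(s,\mathbb B_s)-\ind(\mathbb B_1\in\cC)|+C\sqrt{1-s},
\]
with $C$ independent of $s$. Almost surely $\mathbb B_1$ is not on the boundary of $\cC$, so the right-hand side tends to zero as $s\to1$. This proves \eqref{track}.

Under (vi), the cell probabilities of the indicators in block 1 are within $O(n^{-1/2})$ of their positive null values. The squared Hellinger distance between the joint law of these indicators and their null law is $O(b/n)\to0$. Hence $V$ is asymptotically uniform. With \eqref{SN} and \eqref{track}, this proves the first assertion. The limit of the rejection probability follows from the central limit theorem for $\Delta_n$.

Under a fixed alternative, the statistic of block 1 exceeds $cb^2$ with probability tending to one. On that event, Hoeffding's inequality for its null distribution gives $V\le2l\,e^{-c'b}$ for some $c'>0$. Since $P_N\ge\alpha/(2b)$, the power tends to one. \qed

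\subsection{Proof of Corollary~\ref{cor:elrt}}

The proof of Theorem 3.4 of \cite{zzc} shows, in its own notation, that
\[
R_n=\nu^\top\big(S_{\lambda\lambda}-S_{\lambda\theta}S_{\theta\theta}^{-1}S_{\theta\lambda}\big)^{-1}\nu+o_p(1),
\qquad \nu=\nu_1-S_{\lambda\theta}S_{\theta\theta}^{-1}\nu_2 .
\]
Divide each $w_j$ by $\rho_{r_j}$, which leaves $\|\Delta_n\|$ unchanged. The function $\psi$ of that paper is then $\E(w\mid X)$, and its formulas read
\begin{gather*}
\nu_1=-n^{-1/2}\sum_{k,i}\psi(x_{ki}),\qquad
\nu_2=n^{-1/2}\sum_{k,i}u(k,x_{ki}),\\
S_{\lambda\lambda}=\E(\psi\psi^\top),\qquad
S_{\lambda\theta}=-\E(wu^\top),\qquad
S_{\theta\theta}=-\E(uu^\top).
\end{gather*}
Hence $\nu=-n^{-1/2}\sum\zeta(k,x_{ki})$, and the matrix being inverted is $\Lambda$. These formulas use $n_k/n$ in place of $\rho_k$. The two versions of $\zeta$ have mean zero in each sample and differ by $o(1)$ in $L^2$, so the distinction contributes $o_p(1)$. Thus $R_n=\|\Delta_n\|^2+o_p(1)$. Theorem~\ref{thm:eff} and the definition of contiguity give the rest. \qed

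\section{Proofs of the results in Section~\ref{sec:power}}\label{app:B}

We identify a test with its conditional rejection probability $\phi$ given the data. By averaging, we may assume that $\phi$ is symmetric within each sample. Write $A$ for the part of the sample space in $(-\infty,\xi^*]$, and $A^c$ for the rest. Constants $C_1,C_2$ depend only on $m$ and $\tau$.

\subsection{An inequality for populations outside the DRM}

Let $\phi$ be $\eps$-exact, and let $F$ satisfy $F_0(A)=\tau$. Let $G$ be the average of $F_0,\ldots,F_m$. Then $\mathrm{d}F_k/\mathrm{d}G\le m+1$, and both $G(A)$ and $G(A^c)$ are at least $\min(\tau,1-\tau)/(m+1)$. Under a law $\Pi$, draw $n$ independent pairs $y_i=(y_i^-,y_i^+)$ from $G(\cdot\mid A)\otimes G(\cdot\mid A^c)$.

A \emph{pattern} $\omega$ assigns $n_k$ of the pairs to sample $k$, for each $k$, and selects one member of every pair assigned to a sample $k\ge1$. The number $J$ of patterns is at most $(2m+1)^n$. To each pattern we attach two functions of $y=(y_1,\ldots,y_n)$.
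\begin{itemize}
\item $\lambda_\omega$ is the sum of $k\,q_2(x)$ over the selected members $x$, where $k$ is the sample to which $x$ is assigned.
\item $g_\omega$ is the mean of $\phi-\alpha$ when samples $1,\ldots,m$ consist of the selected members, and each pair in sample $0$ independently supplies $y_i^-$ with probability $\tau$ and $y_i^+$ otherwise.
\end{itemize}
For $B\ge1$, let $\mathcal G_B$ be the event that $|q_2(y_i^\pm)|\le B$ for all $i$, and that $|\lambda_\omega-\lambda_{\omega'}|\ge1/B$ for all $\omega\ne\omega'$.

\begin{lem}\label{lem:transfer}
For every $B\ge1$,
\[
|\E_F\phi-\alpha|\le C_1^{\,n}\big\{\Pi(\mathcal G_B^c)+\eps\,n^n(11JmnB^2)^J\big\}.
\]
\end{lem}

\begin{proof}
\emph{Polarization.}
Call a probability measure $\nu$ admissible if it is absolutely continuous, $\nu(A)=\tau$, and it is carried by a set on which $|q_2|\le B$ and $\bq$ is bounded. Let $\mathcal T=\sum_{k,i}k\,q_2(x_{ki})$ and $0\le s\le1/(mnB)$. Define
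\[
\mathcal Q_s(\nu)=\int(\phi-\alpha)e^{s\mathcal T}\dd\nu^{\otimes n},\qquad
\cM_s(\nu_1,\ldots,\nu_n)=\sum_{\varpi}\int(\phi-\alpha)e^{s\mathcal T}\dd(\nu_{\varpi(1)}\otimes\cdots\otimes\nu_{\varpi(n)}),
\]
where $\varpi$ runs over the permutations of $1,\ldots,n$.

If $\nu$ is admissible, the distributions $\mathrm{d}G_k\propto e^{skq_2}\dd\nu$ form a tame DRM satisfying $H_0$. Since $|s\mathcal T|\le1$, it follows that $|\mathcal Q_s(\nu)|\le e\eps$. Averages of admissible measures are admissible, and $\mathcal Q_s$ is homogeneous of degree $n$. The polarization identity
\[
\cM_s(\nu_1,\ldots,\nu_n)=\sum_{S\subset\{1,\ldots,n\}}(-1)^{n-|S|}\mathcal Q_s\Big(\sum_{i\in S}\nu_i\Big)
\]
therefore gives $|\cM_s|\le\eps':=e(2n)^n\eps$ at admissible arguments.

\emph{Passing to point masses.}
Let $\cM_s(y)$ be the value of $\cM_s$ when the $i$th argument has mass $\tau$ at $y_i^-$ and mass $1-\tau$ at $y_i^+$. Consider a product of $2n$ sets, of positive $\Pi$-probability, on each of which $|q_2|\le B$ and $\bq$ is bounded. By multilinearity, the $\Pi$-average of $\cM_s(y)$ over this product is a value of $\cM_s$ at admissible arguments. It is thus at most $\eps'$ in absolute value. The monotone class theorem now shows, for each $s$, that $|\cM_s(y)|\le\eps'$ for almost all $y\in\mathcal G_B$.

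\emph{Separating the patterns.}
By the symmetry of $\phi$,
\[
\cM_s(y)=\sum_\omega c_\omega\,g_\omega(y)\,e^{s\lambda_\omega(y)},
\]
where $c_\omega$ is $\prod_kn_k!$ times a product of at most $n$ factors $\tau$ or $1-\tau$. Put $h=1/(JmnB)$, and use the values $s=0,h,\ldots,(J-1)h$.

On $\mathcal G_B$, the nodes $e^{h\lambda_\omega}$ lie in $[1/e,e]$ and are at least $h/(eB)$ apart. Take the Lagrange polynomial that equals one at the node of $\omega$ and zero at the others. Its coefficients $a_0,\ldots,a_{J-1}$ satisfy
\[
\sum_i|a_i|\le\{(1+e)eB/h\}^{J-1}\le(11JmnB^2)^J,\qquad
\sum_ia_i\cM_{ih}(y)=c_\omega g_\omega(y).
\]
Hence, almost everywhere on $\mathcal G_B$,
\begin{equation}\label{gbound}
|g_\omega|\le\min(\tau,1-\tau)^{-n}\,\eps'\,(11JmnB^2)^J .
\end{equation}

\emph{Reconstructing $F$.}
Fix one assignment of the pairs to the samples. Summing over the at most $2^n$ patterns with this assignment, we have
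\[
\E_F\phi-\alpha=\sum_\omega\int g_\omega\,\ell_\omega\dd\Pi ,
\]
where $\ell_\omega$ has one factor for each pair. For a pair in sample $0$, the factor is the density of $F_0(\cdot\mid A)\otimes F_0(\cdot\mid A^c)$ relative to $G(\cdot\mid A)\otimes G(\cdot\mid A^c)$. For a pair in sample $k\ge1$, it is $G(A)(\mathrm{d}F_k/\mathrm{d}G)(y_i^-)$ or $G(A^c)(\mathrm{d}F_k/\mathrm{d}G)(y_i^+)$, according to the member selected. Each factor is at most $C_2$. The lemma follows by using \eqref{gbound} on $\mathcal G_B$ and $|g_\omega|\le1$ elsewhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

(a) For $\omega\ne\omega'$, the difference $\lambda_\omega-\lambda_{\omega'}$ is a nontrivial integer combination of the $2n$ independent variables $q_2(y_i^\pm)$. These have no atoms, since $q_2$ is strictly monotone. Hence $\Pi(\mathcal G_B^c)\to0$ as $B\to\infty$. Lemma~\ref{lem:transfer} with $\eps=0$ then gives $\E_F\phi=\alpha$ whenever $F_0(A)=\tau$.

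For general $F$, keep $F_1,\ldots,F_m$ fixed and embed $F_0$ in the family
\begin{equation}\label{family}
F_0^p=pF_0(\cdot\mid A)+(1-p)F_0(\cdot\mid A^c),\qquad 0\le p\le1 .
\end{equation}
If one of the conditional laws is undefined, use any absolutely continuous law on that set. In this family, $N_0$ is binomial and sufficient, and $\phi$ has size $\alpha$ at $p=\tau$. The Neyman--Pearson lemma gives the power bound.

(b) Let $\phi$ be unbiased and $\nu$ admissible. Let $\mu^-$ and $\mu^+$ be the conditional laws on $A$ and $A^c$ of another admissible measure. Unbiasedness gives $\mathcal Q_s(\nu)\le0$ and $\mathcal Q_s(\nu+t\mu^\pm)\ge0$ for $t>0$. The latter are polynomials in $t$. It follows that $\mathcal Q_s(\nu)=0$ and, by differentiating at $t=0$, that $\cM_s(\mu^\pm,\nu,\ldots,\nu)\ge0$.

The identity $\mathcal Q_s(\nu)=0$ is all that the proof of (a) used, so $\E_F\phi=\alpha$ when $F_0(A)=\tau$. It also implies $\cM_s(\tau\mu^-+(1-\tau)\mu^+,\nu,\ldots,\nu)=0$. Both nonnegative numbers $\cM_s(\mu^\pm,\nu,\ldots,\nu)$ must therefore vanish. Polarizing in the last $n-1$ arguments gives $\cM_s(\mu^-,\nu_2,\ldots,\nu_n)=0$ for all admissible $\nu_2,\ldots,\nu_n$.

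Now repeat the last three steps of the proof of Lemma~\ref{lem:transfer} with $\eps'=0$, with the first pair always supplying $y_1^-$. In the last step, assign that pair to sample $0$. Letting $B\to\infty$ gives $\E_F(\phi-\alpha\mid x_{01}\in A)=0$ whenever $F_0(A)=\tau$. By symmetry, $\E_F(N_0\phi)=\alpha\,\E_FN_0$.

In the family \eqref{family}, the test $\E(\phi\mid N_0)$ therefore has size $\alpha$ and is uncorrelated with $N_0$ at $p=\tau$. Among such tests of a binomial parameter, the two-sided sign test has the largest power at every $p\ne\tau$ \cite[Section 4.2]{lr}. \qed

\subsection{Proof of Theorem~\ref{thm:near}}

Let $F\in\mathcal F_C$, and replace $F_0$ by the member $F_0^\tau$ of \eqref{family}. The bounds on the density and the absolute mean of $q_2(X)$ still hold, with $C^2$ in place of $C$. Under $\Pi$, the variables $q_2(y_i^\pm)$ therefore have uniformly bounded densities and absolute means. The same density bound holds for each $\lambda_\omega-\lambda_{\omega'}$, which has a nonzero integer coefficient on one of these independent variables. A union bound gives $\Pi(\mathcal G_B^c)=O\{(n+J^2)/B\}$.

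Take $B=e^{n^2}$. The first term in Lemma~\ref{lem:transfer} contributes $\exp\{-n^2+O(n)\}$. The logarithm of the second is at most
\[
-\log(1/\eps_n)+O\{n^2(2m+1)^n\},
\]
which is below $-n^2$ for large $n$, by \eqref{fast}. The size at $F_0^\tau$ is thus within $\alpha e^{-n^2/2}$ of $\alpha$ for large $n$. None of the constants depends on $F$ or $\xi^*$.

This proves the first conclusion. For the second, apply the Neyman--Pearson lemma in the family \eqref{family} to the level-$\alpha$ test $\phi/(1+e^{-n^2/2})$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

By \eqref{orth}, $\Lambda_0-\Lambda=\E f^2$. If $f=0$ almost surely, then $\ind(X\le\xi)-\tau=\zeta(0,X)-\zeta(1,X)$ is a linear combination of $\bq(X)$, contrary to assumption. Hence $\Lambda<\Lambda_0$.

Part (a) follows from Theorems~\ref{thm:size} and~\ref{thm:eff} with $\cC=(z_\alpha,\infty)$. Part (b) follows from Theorem~\ref{thm:near} and the central limit theorem for $N_0$.

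For (c), we first show that $\zeta$ is not a linear combination of $w$ and the indicators $\ind(I=k)$. Since $\E_k\zeta=\E_kw=0$, such a combination would be a multiple of $w$. The relation $\E(\zeta w)=\Lambda>0$ would then force $\zeta=w$, which we have excluded.

Bounded functions are dense in $L^2$, so there is a bounded $v(k,x)$ with $\E_kv=0$ for all $k$, $\E(vw)=0$ and $\E(v\zeta)\ne0$. Define
\[
\mathrm{d}F_k=\{1+n^{-1/2}v(k,\cdot)\}\dd G_k .
\]
For large $n$, these populations satisfy $F_0(\xi)=\tau$ and belong to a fixed class $\mathcal F_C$. The joint law of their samples is contiguous to that under $G_0,\ldots,G_m$. By Le Cam's third lemma, $\Delta_n$ is asymptotically normal under $F$ with unit variance and nonzero mean. The test $\ind\{\Delta_n^2>\chi_1^2(1-\alpha)\}$ therefore has a limiting rejection probability above $\alpha$.

By Theorem~\ref{thm:near}, the rejection probability of any $\eps_n$-exact tests tends to $\alpha$ under $F$. If the two decisions agreed with probability tending to one under $G_0,\ldots,G_m$, they would also do so under $F$, by contiguity. This is a contradiction. \qed

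\end{document}
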